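\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{AR(1) sequence with random coefficients:\\ Three states determine the coefficient distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_n=\rho_nX_{n-1}+\epsilon_n$, $n\ge1$, where the pairs $(\rho_n,\epsilon_n)$ are i.i.d.\ with an arbitrary distribution $\mu$ on $\R^2$. We prove that the law of $\{X_n\}$ determines $\mu$ whenever the sequence is not confined to two points, and we list the exceptions. No moment, smoothness, independence or stability assumption is made. The corresponding statement for random coefficient regression is false unless the regressor has full support. We also construct one estimator which, for every $\mu$, converges to $\mu$ on almost every trajectory having at least three limit points. It applies to null recurrent sequences and to sequences that are not regenerative.
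\end{abstract}

\section{Introduction}
Let $\mu$ be a probability measure on $\R^2$. A random coefficient autoregressive sequence of order one, RCAR(1), is generated from a real random variable $X_0$ by
\begin{equation}\label{model}
X_n=\rho_nX_{n-1}+\epsilon_n,\quad n=1,2,\ldots,
\end{equation}
where the pairs $(\rho_n,\epsilon_n)$ are drawn from $\mu$, independently of each other and of $X_0$. It is a Markov chain with transition function
$$P_\mu(x,A)=\mu\{(a,b):ax+b\in A\}.$$
Athreya, Saha and Srivastava \cite{ASS} observed that $\mu$ is determined by $P_\mu(x,\cdot)$ for $x$ in a dense subset of $\R$. For regenerative sequences with $\rho_1$ independent of $\epsilon_1$, and under further conditions, they recovered the two characteristic functions from the data as iterated limits.

Often, however, the sequence does not visit a dense set. Its states may form a half line, as for the conditional variance of a GARCH(1,1) process, or a bounded interval, or a Cantor set. The data say nothing directly about $P_\mu(x,\cdot)$ at other points. In this paper we ask whether \emph{the states that the sequence itself visits are enough to determine $\mu$}.

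The theory of the regression $Y=\rho X+\epsilon$, with $X$ independent of $(\rho,\epsilon)$, suggests a negative answer. If the support of $X$ is not the whole line, different coefficient distributions can produce the same observations (see \cite{BMR} and Example 1). Positive results therefore restrict $\mu$. Beran and Millar \cite{BM} assume compact support and Masten \cite{Ma} assumes that $\mu$ is determined by its moments. Gaillac and Gautier \cite{GG} allow much smaller sets of regressors and leave one coefficient unrestricted, but keep a moment determinacy condition on the other. Related uniqueness theorems under decay or support conditions are in \cite{BL}.

For autoregression it turns out that no restriction is needed. \emph{If the sequence has at least three states, its law determines $\mu$ among all probability measures on $\R^2$.} The reason is that every response is also a regressor, so the set of states is mapped into itself by the coefficients.

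In Section 2 we state this result, find all the exceptions, and prove the elementary cases. Section 3 completes the proof by a Hausdorff dimension argument. In Section 4 we give a strongly consistent estimator of $\mu$ based on a single trajectory.

\section{Identifiability of the distribution of $(\rho_1,\epsilon_1)$}

\noindent\textbf{Definition 1.} A nonempty closed set $S\subset\R$ is \textbf{invariant} for $\mu$ if $P_\mu(x,S)=1$ for all $x\in S$.

\begin{theorem}\label{main}
Let $\mu$ and $\mu'$ be probability measures on $\R^2$, and let $S$ be an invariant set for $\mu$ with at least three points. If $P_{\mu'}(x,\cdot)=P_\mu(x,\cdot)$ for all $x\in S$, then $\mu'=\mu$.
\end{theorem}

Before proving Theorem \ref{main} we use it to answer our question. Say that $\mu$ is \emph{identified} by $\{X_n\}$ if no other coefficient distribution generates a sequence with the same law.

\begin{theorem}\label{ident}
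Let $\{X_n\}_{n\ge0}$ satisfy \eqref{model}, and let $S$ be the smallest closed set that contains every $X_n$ with probability 1. Then $\mu$ is identified by $\{X_n\}$ if and only if either
\begin{enumerate}[(a)]
\item $S$ has at least three points, or
\item $S$ has two points and $P_\mu(x,\cdot)$ is a point mass for some $x\in S$.
\end{enumerate}
If $\{X_n\}$ is stationary and (a) holds, the distribution of $(X_0,X_1)$ determines $\mu$.
\end{theorem}
\begin{proof}
The map $x\mapsto P_\mu(x,\cdot)$ is weakly continuous. Hence $\{x:P_\mu(x,S)=1\}$ is closed. This set contains every $X_n$ with probability 1, so $S$ is invariant. The same reasoning for the closed set $\{x:P_{\mu'}(x,\cdot)=P_\mu(x,\cdot)\}$ shows that $\mu'$ generates the same law from $X_0$ if and only if the two transition functions agree on $S$. So (a) is sufficient by Theorem \ref{main}. The last assertion follows because the law of a stationary Markov chain is determined by that of $(X_0,X_1)$.

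If $S=\{c\}$, every distribution on the line $ac+b=c$ generates the same sequence. If $S=\{c,d\}$, specifying $\mu$ amounts to specifying the joint distribution of $(\rho_1c+\epsilon_1,\rho_1d+\epsilon_1)$ on $S^2$, and the transition function on $S$ consists of its two marginals. A $2\times2$ probability table is determined by its marginals exactly when one of them is degenerate.
\end{proof}

\noindent\textbf{Example 1:} Invariance cannot be omitted from Theorem \ref{main}, by a classical construction (see \cite{BMR}). Let $S$ be closed and $x_0\notin S$. Take a nonzero smooth, real, even function supported so near $\pm(x_0,1)$ that it vanishes at $(tx,t)$ for all $x\in S$ and $t\in\R$. Let $f$ be its inverse Fourier transform. The normalized positive and negative parts of $f$ are distinct densities, with all moments finite, whose transition functions agree on $S$.

\medskip
\noindent\textbf{Example 2:} Theorem \ref{main} fails for complex sequences. If $U$ is uniform on the unit circle, then $(\rho_1,\epsilon_1)=(U,0)$ and $(\rho_1,\epsilon_1)=(0,U)$ give the same transition function on that circle, which is invariant.

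\medskip
For the rest of this section and the next, $S\subset\R$ is closed and has at least three points. We identify $g=(a,b)\in\R^2$ with the map $g(x)=ax+b$, call $a$ its slope, and write $gh$ for composition. The set
$$G=\{g:g(S)\subset S\}$$
is closed in $\R^2$ and is a semigroup.

\medskip
\noindent\textbf{Definition 2.} A finite real signed measure $\sigma$ carried by $G$ is \textbf{invisible} if
\begin{equation}\label{invisible}
\int\phi(ax+b)\,\sigma(da,db)=0\quad\mbox{for all }x\in S\mbox{ and all bounded Borel }\phi.
\end{equation}

Under the hypothesis of Theorem \ref{main}, both $\mu$ and $\mu'$ are carried by $G$, as one sees by using a countable dense subset of $S$. Thus $\mu-\mu'$ is invisible, and it suffices to prove that invisible measures vanish.

\begin{lemma}\label{easy}
An invisible measure $\sigma$ is zero if it is carried by a line, if $S=\R$, or if $S$ is finite or countable.
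\end{lemma}
\begin{proof}
On a given line, $g\mapsto g(x)$ is one-to-one for all but at most one $x$. This gives the first case. If $S=\R$, the Fourier transform of $\sigma$ vanishes on the dense set of points $(tx,t)$. This is the Cram\'er--Wold argument used in \cite{ASS}.

Let $S$ be finite. A nonconstant element of $G$ is a monotone bijection of $S$, so it is the identity or the reflection $x\mapsto x^*=\min S+\max S-x$. Let $\alpha$ and $\beta$ be the masses that $\sigma$ gives to these two maps. The contribution of the constant maps to \eqref{invisible} does not depend on $x$. Hence $\alpha\delta_x+\beta\delta_{x^*}$ is the same for all $x\in S$. Comparing $x=\min S$ with a point of $S$ strictly between $\min S$ and $\max S$ gives $\alpha=\beta=0$. So $\sigma$ is carried by the line $a=0$.

Let $S$ be countably infinite. An affine map is determined by two of its values, so $G$ is countable. Fix $g_0\in G$. The sets $\{g\ne g_0:g(x)=g_0(x)\}$, $x\in S$, are disjoint, and each has measure $-\sigma(\{g_0\})$. Since $\sigma$ is finite, $\sigma(\{g_0\})=0$.
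\end{proof}

The next proof recovers moments by differentiating in the direction of projection, as is done in support theorems for the Radon transform (see \cite{Str}).

\begin{lemma}\label{local}
An invisible measure $\sigma$ is zero if $|a|\le1$ on $G$, or if $S$ has positive Lebesgue measure.
\end{lemma}
\begin{proof}
By Lemma \ref{easy} we may assume that $S$ is uncountable and is disjoint from some nonempty bounded open interval $J$. For positive integers $M,L$ with $J\subset(-M,M)$, put
$$E_{M,L}=\{x\in S:\ |a|\le L\mbox{ whenever }(a,b)\in G\mbox{ and }|ax+b|\le M\}.$$
Call $x$ \emph{proper} if for every such $M$ it belongs to some $E_{M,L}$.

There are uncountably many proper points. Under the first hypothesis all points of $S$ are proper. Under the second, all density points of $S$ are proper. Indeed, if $g\in G$, $a\neq0$ and $|g(x)|\le M$, then $g^{-1}(J)$ is an interval of length $|J|/|a|$ which misses $S$ and lies within $2M/|a|$ of $x$. At a density point this is impossible for large $|a|$.

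Each $E_{M,L}$ has at most countably many isolated points. So we can fix a proper point $x_0$ that is not an isolated point of any $E_{M,L}$. Given $M$, choose $L$ with $x_0\in E_{M,L}$. For $\phi\in C_c^\infty(-M,M)$, the function
$$F(x)=\int_{|a|\le L}\phi(ax+b)\,d\sigma$$
is smooth, and it vanishes on $E_{M,L}$ by \eqref{invisible}. Its zeros accumulate at $x_0$, so
$$0=F^{(k)}(x_0)=\int_{|a|\le L}a^k\phi^{(k)}(ax_0+b)\,d\sigma,\quad k=0,1,\ldots.$$
Let $\gamma_k$ be the image of $a^k\I(|a|\le L)\sigma$ under $g\mapsto g(x_0)$. We have shown that its $k$th distributional derivative vanishes on $(-M,M)$, so it has a polynomial density there. But $\gamma_k$ is carried by $S$, so the polynomial vanishes on $J$ and is zero. Therefore
$$\int_{|a|\le L}a^k\phi(ax_0+b)\,d\sigma=0\quad\mbox{for all }k\ge0,\ \phi\in C_c^\infty(-M,M).$$
By the Weierstrass theorem, $\sigma$ vanishes on $\{|a|\le L,\ |ax_0+b|<M\}$. This set contains $G\cap\{|ax_0+b|<M\}$. Now let $M\to\infty$.
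\end{proof}

\noindent\textbf{Remark 1.} For a stable nondegenerate sequence with $\rho_1>0$ and $\Pb(\rho_1>1)>0$, the stationary support is a half line or $\R$, by a theorem of Guivarc'h and Le Page (see Section 2.5 of \cite{BDM}). Lemma \ref{local} then applies. In general its method is not enough. If $\mathcal C$ is the middle third Cantor set, $S=\mathcal C+\mathbb Z$ is preserved by all maps $x\mapsto3^jx+m$ with $j\ge0$ and $m\in\mathbb Z$, and it has no proper point. Such sets occur even for positive recurrent regenerative sequences, because $\rho_1$ may have an atom at zero.

\section{Invariant sets with an expanding map}
We shall show that a nonzero invisible measure would force $G$ to have Hausdorff dimension two, which is too large for $S$ to be a null set. In Lemmas \ref{gaps}, \ref{frostman} and \ref{dimension} we assume:
\begin{quote}
(H)\quad $\sigma\ne0$ is invisible, $G$ contains a map of slope greater than 1, and $S$ is unbounded above.
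\end{quote}
Let $\lambda$ be the $a$-marginal of $|\sigma|$. Disintegrating $|\sigma|$ and restoring the signs gives
$$\sigma(da,db)=\lambda(da)\,\sigma_a(db),$$
where each $\sigma_a$ is a real signed measure of total variation 1. Write $\widehat\sigma_a(t)=\int e^{itb}\sigma_a(db)$. This function is continuous and not identically zero, and $\widehat\sigma_a(-t)$ is the conjugate of $\widehat\sigma_a(t)$. Hence
\begin{equation}\label{nonzero}
\mbox{for every }c\ne0,\quad\widehat\sigma_a(ct)\ne0\mbox{ for some rational }t>0.
\end{equation}
Let $\lambda_*$ be the restriction of $\lambda$ to $\R\setminus\{0\}$. It is nonzero by Lemma \ref{easy}. Constants $C$ may change from line to line.

We need the following variant of the local limit theorem (compare \cite{Sto}), which is proved in the appendix.

\begin{lemma}\label{llt}
Let $Y_1,Y_2,\ldots$ be bounded i.i.d.\ random variables with positive mean, whose characteristic function tends to zero at infinity. Let $c>0$. Then for every sufficiently large $u$ there is an $n$ such that $\Pb(|Y_1+\cdots+Y_n-u|<e^{-cu})>0$.
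\end{lemma}

\begin{lemma}\label{gaps}
Under (H), $\dist(R,S)=O(R^\eta)$ as $R\to+\infty$, for every $\eta\in(0,1)$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Suppose $x_k\in S$, $x_k\to+\infty$ and $\xi_k/x_k\to t>0$. Suppose also that $|a|^{i\xi_k}\to\omega(a)$ in the weak* topology of $L^\infty(\lambda_*)$. We claim that
\begin{equation}\label{weakstar}
\omega(a)\,\widehat\sigma_a(t/a)=0\quad\mbox{for }\lambda_*\mbox{-almost every }a.
\end{equation}
Let $f$ be continuous with compact support in $\R\setminus\{0\}$. By \eqref{invisible},
$$\int f(a+b/x_k)\,|a+b/x_k|^{i\xi_k}\,d\sigma=0.$$
The difference between the integrand and $f(a)|a|^{i\xi_k}e^{itb/a}$, taken to be zero at $a=0$, is bounded and tends to zero pointwise. Hence $\int f(a)\omega(a)\widehat\sigma_a(t/a)\,d\lambda_*=0$, which proves \eqref{weakstar}.

\emph{Step 2.} The set $\Lambda=\{\log a:(a,b)\in G,\ a>1\}$ is a nonempty additive semigroup, so $\Lambda-\Lambda$ is a nontrivial group. It contains $2\log|a|$ for every $g=(a,b)\in G$ with $a\neq0$: compare $hg^2$ with $h$, where $h\in G$ has a large positive slope. We claim that this group is dense in $\R$.

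Otherwise it is $\kappa\mathbb Z$ for some $\kappa>0$. Take $x_k\to+\infty$ in $S$. For any $t>0$ we can choose $\xi_k\in(4\pi/\kappa)\mathbb Z$ with $\xi_k/x_k\to t$. Then \eqref{weakstar} holds with $\omega=1$. Letting $t$ run over the positive rationals contradicts \eqref{nonzero}.

\emph{Step 3.} We show that $\dist(R,S)=o(R)$. Let $G_0\subset G$ be compact, with all slopes greater than 1. If $g_j=(a_j,b_j)\in G_0$, the map $w=g_n\cdots g_1$ has slope $a_w=a_1\cdots a_n$, and
\begin{equation}\label{word}
|w(x)-a_wx|=a_w\Big|\sum_{j=1}^n\frac{b_j}{a_1\cdots a_j}\Big|\le C(G_0)\,a_w.
\end{equation}
Let $0<\delta<1$. By Step 2 there are two maps in $G$ with slopes $1<a'<a''<a'e^\delta$. Let them form $G_0$. For compositions of length $n$, the values of $\log a_w$ run from $n\log a'$ to $n\log a''$ in steps less than $\delta$. Successive ranges overlap when $n$ is large. Fix $x\in S$ with $x>C(G_0)/\delta$. Then for each large $R$ there is a composition $w$ with $|\log(a_wx/R)|\le\delta$. By \eqref{word}, the point $w(x)\in S$ satisfies
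$$(1-\delta)e^{-\delta}\le w(x)/R\le(1+\delta)e^\delta.$$
Since $\delta$ is arbitrary, the assertion follows.

\emph{Step 4.} We show that $|a|^{i\xi}\to0$ weak* in $L^\infty(\lambda_*)$ as $\xi\to+\infty$. Let $\omega$ be a limit along some sequence $\xi_k\to+\infty$. By Step 3, for every $t>0$ there are $x_k\in S$ with $\xi_k/x_k\to t$. So \eqref{weakstar} holds for all rational $t>0$, and \eqref{nonzero} gives $\omega=0$. The assertion follows from weak* sequential compactness.

\emph{Step 5.} Choose a compact set $K\subset G\cap\{a\ne0\}$ with $|\sigma|(K)>0$. Choose $h\in G$ so that every map in $G_0=\{hg^2:g\in K\}$ has slope at least 2. Draw $g$ from the normalized restriction of $|\sigma|$ to $K$, and let $Y_1$ be the logarithm of the slope of $hg^2$. By Step 4, Lemma \ref{llt} applies to $Y_1$.

By Step 3, choose $x=x(R)\in S$ with $x/R^{1-\eta}\to1$. Apply Lemma \ref{llt} with $c=1/\eta$ and $u=\log(R/x)=\eta\log R+o(1)$. It gives a composition $w$ of elements of $G_0$ with $|\log a_w-u|=O(1/R)$. Thus $a_wx=R+O(1)$ and $a_w=O(R^\eta)$. By \eqref{word}, $w(x)=R+O(R^\eta)$, and $w(x)\in S$.
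\end{proof}

We next show that short gaps in $S$ force the slopes to be spread out. The proof uses a tangent measure in the sense of Preiss (see Chapter 14 of \cite{Mat}). For other bounds on the dimension of a measure in terms of its Fourier transform, see \cite{RW}.

\begin{lemma}\label{frostman}
Under (H), for every $s\in(0,1)$ and $\lambda$-almost every $a_0$,
$$\sup_{r>0}\ r^{-s}\lambda([a_0-r,a_0+r])<\infty.$$
\end{lemma}
\begin{proof}
Write $m(r)=\lambda([a_0-r,a_0+r])$. By the differentiation theorem for $\lambda$ and the separability of $C_0(\R)$, almost every $a_0$ satisfies $m(r)>0$ for all $r>0$ and
\begin{equation}\label{lebesgue}
\lim_{r\to0}\frac1{m(r)}\int_{|a-a_0|\le r}\Big|\int v\,d\sigma_a-\int v\,d\sigma_{a_0}\Big|\,\lambda(da)=0\quad\mbox{for all }v\in C_0(\R).
\end{equation}
Fix such a point and suppose the supremum is infinite. Choose $r_k\ge1/k$ at which $m(r)/r^s$ is at least half of its supremum over $r\ge1/k$. Then
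\begin{equation}\label{record}
m(r_k)/r_k^s\to\infty,\qquad r_k\to0,\qquad m(Hr_k)\le2H^sm(r_k)\ \mbox{ for }H\ge1.
\end{equation}
Let $\sigma^{(k)}$ and $\lambda^{(k)}$ be the images of $\sigma/m(r_k)$ and $\lambda/m(r_k)$ under the substitution $\alpha=(a-a_0)/r_k$, with $b$ unchanged. Along a subsequence, $\lambda^{(k)}$ converges vaguely to a measure $\tau$ with $\tau([-1,1])\ge1$ and $\tau([-H,H])\le2H^s$ for $H\ge1$. Summing over dyadic intervals gives
\begin{equation}\label{tail}
\int_{|\alpha|>H}|\alpha|^{-1}\,d(\lambda^{(k)}+\tau)\le CH^{s-1},\quad H\ge1.
\end{equation}
Also, $\sigma^{(k)}$ converges vaguely to $\tau\otimes\sigma_{a_0}$. For product test functions this follows from \eqref{lebesgue} and \eqref{record}, and it extends to $C_c(\R^2)$ by uniform approximation.

Take $\phi\in C_c(\R)$ and $\psi\in C_c(0,\infty)$. Let $u_k(u)$ be the point of $r_kS$ nearest to $u$, the smaller one in case of a tie. By Lemma \ref{gaps} with $\eta=1-s$, we have $|u_k(u)-u|\le Cr_k^s$ on the support of $\psi$, for large $k$. Put
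$$\Phi_k(\alpha,b)=\int\psi(u)\phi(u_k(u)\alpha+b)\,du,\qquad\Phi(\alpha,b)=\int\psi(u)\phi(u\alpha+b)\,du.$$
Since $ax+b=a_0x+(r_kx)\alpha+b$, condition \eqref{invisible} and Fubini's theorem give $\int\Phi_k\,d\sigma^{(k)}=0$. For fixed $(\alpha,b)$, the integrand defining $\Phi_k$ vanishes outside an interval of length $C(|\alpha|^{-1}+r_k^s)$. So, uniformly in $b$,
\begin{equation}\label{kernel}
|\Phi_k(\alpha,b)|\le C(|\alpha|^{-1}+r_k^s),\quad\mbox{and similarly}\quad|\Phi(\alpha,b)|\le C(1+|\alpha|)^{-1}.
\end{equation}
Let $\zeta\in C_c(\R)$ take values in $[0,1]$ and equal 1 on $[-H,H]$. The functions $\zeta(\alpha)\Phi_k(\alpha,b)$ are supported in a common compact set and converge uniformly to $\zeta(\alpha)\Phi(\alpha,b)$. By \eqref{record}, \eqref{tail} and \eqref{kernel},
$$\int(1-\zeta)|\Phi_k|\,d|\sigma^{(k)}|\le CH^{s-1}+C\frac{r_k^s\lambda(\R)}{m(r_k)}=CH^{s-1}+o(1).$$
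Letting $k\to\infty$ and then $H\to\infty$, we obtain
\begin{equation}\label{limit}
\int q(b)\,\sigma_{a_0}(db)=0,\quad\mbox{where }q(b)=\int\Phi(\alpha,b)\,\tau(d\alpha).
\end{equation}

Now fix $\phi,\psi\ge0$, neither identically zero. Then $q\not\equiv0$, and $q\in C_0(\R)$ by \eqref{tail}, \eqref{kernel} and dominated convergence. For $t>0$ and $z\in\R$, apply \eqref{limit} with the functions $y\mapsto\phi(ty+z)$ and $u\mapsto t\psi(tu)$ in place of $\phi$ and $\psi$. This gives
\begin{equation}\label{conv}
\int q(tb+z)\,\sigma_{a_0}(db)=0\quad\mbox{for all }t>0,\ z\in\R.
\end{equation}
We use Wiener's theorem in the following form (Theorem 9.3 of \cite{Ru}): if $q\in L^\infty$, $f\in L^1$ and $f*q=0$, then the distribution $\widehat q$ is supported in the zero set of $\widehat f$. Convolving \eqref{conv} in $z$ with a normal density shows that every $\xi$ in the support of $\widehat q$ satisfies $\widehat\sigma_{a_0}(t\xi)=0$ for all $t>0$. By \eqref{nonzero}, $\xi=0$. So $q$ is a polynomial, which is impossible for a nonzero element of $C_0(\R)$.
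\end{proof}

The last lemma uses the semigroup property to double the dimension. Its energy estimate follows the method of Kaufman \cite{Ka}. Dimension growth under composition of affine maps was studied by Hochman \cite{Ho}, using entropy.

\begin{lemma}\label{dimension}
Under (H), the Hausdorff dimension of $G$ is 2.
\end{lemma}
\begin{proof}
Fix $0<t<s<1$. By Lemma \ref{frostman} there is a compact set $K\subset G\cap\{a\ne0\}$, with $|\sigma|(K)>0$, over whose slopes the supremum in that lemma is bounded. Let $\nu$ be the normalized restriction of $|\sigma|$ to $K$. The slope $u$ of a map drawn from $\nu$ satisfies
\begin{equation}\label{holder}
\Pb(u\in I)\le C|I|^s\quad\mbox{for all intervals }I.
\end{equation}
Consequently, for real $(y,z)\ne(0,0)$,
\begin{equation}\label{small}
\E|y+uz|^{-t}\le C\max(|y|,|z|)^{-t}.
\end{equation}
Indeed, if $|y|\ge2\|u\|_\infty|z|$ then $|y+uz|\ge|y|/2$. Otherwise $|z|$ is comparable to $\max(|y|,|z|)$, and $\E|u+y/z|^{-t}\le C$ by \eqref{holder}.

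Lemma \ref{frostman} also shows that $\lambda(\{0\})=0$. So by Lemma \ref{easy}, $G$ contains three noncollinear points $h_j=(c_j,d_j)$, $j=0,1,2$, with $c_j\ne0$. Draw $g_i=(a_i,b_i)$ and $f_i=(u_i,v_i)$, $i=1,2$, independently from $\nu$, and put
$$W=(g_1h_0g_2)\,f_1\,(g_1h_1g_2)\,f_2\,(g_1h_2g_2)\in G.$$
The map $g_1h_jg_2$ has slope $c_jA$ and intercept $B_j$, where
$$A=a_1a_2,\qquad B_j=b_1+d_ja_1+c_ja_1b_2.$$
So $W$ has slope $c_0c_1c_2u_1u_2A^3$ and intercept
$$B_0+c_0Au_1(B_1+c_1Au_2B_2)+c_0Av_1+c_0c_1A^2u_1v_2.$$
All these variables are bounded, and $|A|$, $|a_i|$, $|u_i|$ are bounded away from zero.

Define $W',A',B_j'$ using an independent copy $(g_1',g_2')$ of $(g_1,g_2)$ and the \emph{same} $f_1,f_2$. Put
$$\Delta_j=B_j-B_j',\qquad Z=\Delta_0+c_0Au_1(\Delta_1+c_1Au_2\Delta_2).$$
Suppose the distance $|W-W'|$ in $\R^2$ is at most $r$. Since $|A^3-A'^3|\ge\frac34A^2|A-A'|$, comparing slopes gives $|A-A'|\le Cr$. Comparing intercepts then gives $|Z|\le Cr$.

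The matrix with rows $(1,d_j,c_j)$ is invertible, so $|a_1-a_1'|\le C\max_j|\Delta_j|$. Applying \eqref{small} to $u_1$ and then to $u_2$ yields
$$\E\big(|Z|^{-t}\mid g_1,g_2,g_1',g_2'\big)\le C\big(\max_j|\Delta_j|\big)^{-t}\le C|a_1-a_1'|^{-t}.$$
By Markov's inequality,
$$\Pb(|W-W'|\le r)\le Cr^t\,\E\big[\,|a_1-a_1'|^{-t}\,\I(|a_1a_2-a_1'a_2'|\le Cr)\big]\le Cr^{s+t}.$$
In the last step we used \eqref{holder} first for $a_2$ and then for $a_1$. Since $2t<s+t$, we get $\E|W-W'|^{-2t}<\infty$.

Given $(f_1,f_2)$, the points $W$ and $W'$ are i.i.d.\ in $G$. Hence $G$ carries a probability measure of finite $2t$-energy, and $\dim G\ge2t$ (Chapter 8 of \cite{Mat}). Let $t\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose the invisible measure $\sigma=\mu-\mu'$ is nonzero. By Lemma \ref{local}, $S$ is Lebesgue null and $G$ contains a map with $|a|>1$. The square of this map has slope greater than 1. Iterating it on a point of $S$ other than its fixed point shows that $S$ is unbounded. After replacing $S$ by $-S$ and $(a,b)$ by $(a,-b)$ if necessary, (H) holds. So $\dim G=2$ by Lemma \ref{dimension}.

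Falconer \cite{Fa} proved that if a Borel set $E\subset\R^2$ has $\dim E>1$, then the directions in which its orthogonal projection is Lebesgue null form a set of dimension at most $2-\dim E$. For each $x\in S$, the projection of $G$ on the line spanned by $(x,1)$ is a scaled copy of $\{g(x):g\in G\}\subset S$, and is therefore null. It follows that $\dim S=0$. But for any fixed $x\in S$, the linear isomorphism $(a,b)\mapsto(a,ax+b)$ sends $G$ into $\R\times S$. Thus $\dim G\le1+\dim S=1$, a contradiction.
\end{proof}

\noindent\textbf{Remark 2.} For autoregressions of order $p$, the state $x\in\R^p$ moves to $(a\cdot x+b,x_1,\ldots,x_{p-1})$, with $(a,b)$ drawn from a distribution on $\R^{p+1}$. The conclusion of Theorem \ref{main} holds here whenever the closed invariant set $S\subset\R^p$ has an interior point.

To see this, suppose first that every nonempty open box $I_1\times\cdots\times I_p\subset S$ satisfies $\R\times I_1\times\cdots\times I_{p-1}\subset S$. Iteration gives $S=\R^p$, and the Cram\'er--Wold theorem applies. Otherwise there are a nonempty open box $V\subset S$ and a number $y$ with $(y,x_1,\ldots,x_{p-1})\notin S$ for all $x\in V$. For $(a,b)$ in the support of $\sigma=\mu-\mu'$, the sign of $a\cdot x+b-y$ is then constant on $V$. Split $\sigma=\sigma_++\sigma_-$ according to this sign. The integrals $\int e^{\mp t(a\cdot x+b)}d\sigma_\pm$ converge absolutely and vanish for $t>0$ and $x\in V$. So the Laplace transforms of $\sigma_\pm$ vanish on open sets, and $\sigma=0$. We do not know the exact criterion for $p\ge2$.

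\section{Estimation of the distribution of $(\rho_1,\epsilon_1)$}
Beran and Millar \cite{BM} estimated the coefficient distribution in a regression by minimum distance. We follow their idea, with a distance normalized so that regions visited only finitely often do no harm.

Let $\mathcal V$ be a countable dense subset of $\{v\in C_0(\R):0\le v\le1\}$. Let $(I_k,v_k)$, $k\ge1$, list all pairs consisting of a compact interval with rational end points and an element of $\mathcal V$. For a probability measure $\nu$ on $\R^2$, write $P_\nu v(x)=\int v(ax+b)\,d\nu$, and define
\begin{align*}
N_{k,n}&=\sum_{j=1}^n\I(X_{j-1}\in I_k),\\
M_{k,n}(\nu)&=\sum_{j=1}^n\I(X_{j-1}\in I_k)\big(v_k(X_j)-P_\nu v_k(X_{j-1})\big),\\
D_n(\nu)&=\sup_{k\ge1}\frac{|M_{k,n}(\nu)|}{(k+N_{k,n})^{2/3}}.
\end{align*}
Let $\nu_1,\nu_2,\ldots$ list the probability measures with finite support in $\mathbb Q^2$ and rational weights. The estimator $\mu_n$ is the first $\nu_i$ such that
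$$D_n(\nu_i)<1+\inf_lD_n(\nu_l).$$
It is a measurable function of $X_0,\ldots,X_n$.

\begin{theorem}\label{estimate}
Let $\{X_n\}$ satisfy \eqref{model}, with any $\mu$ and any initial distribution. Let $\mathcal L$ be the random set of finite subsequential limits of $\{X_n\}$. Then $\mu_n\to\mu$ weakly, almost surely on the event that $\mathcal L$ has at least three points.
\end{theorem}
\begin{proof}
\emph{Step 1.} We first bound the distances. By Hoeffding's lemma, $\exp(\theta M_{k,n}(\mu)-\theta^2N_{k,n}/2)$ is a supermartingale in $n$ for each real $\theta$. The maximal inequality with $\theta=\pm(k+m)^{2/3}/m$ gives, for $m\ge1$,
$$\Pb\big(N_{k,n}=m\mbox{ and }|M_{k,n}(\mu)|>(k+m)^{2/3}\mbox{ for some }n\big)\le2e^{-(k+m)^{1/3}/2}.$$
This is summable over $(k,m)$. Since $|M_{k,n}(\mu)|\le N_{k,n}$, the Borel--Cantelli lemma shows that $\sup_nD_n(\mu)<\infty$ with probability 1.

The $k$th term in $D_n(\nu)$ is weakly continuous in $\nu$ and is at most $nk^{-2/3}$. So $D_n$ is weakly continuous. As the $\nu_l$ are weakly dense, $D_n(\mu_n)\le1+D_n(\mu)$. Thus, with probability 1,
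\begin{equation}\label{bounded}
\sup_n\big(D_n(\mu)+D_n(\mu_n)\big)<\infty.
\end{equation}

\emph{Step 2.} With probability 1, the closed set $\mathcal L$ is empty or invariant. To see this, consider open intervals $I,J$ with rational end points such that $\inf_{x\in I}P_\mu(x,J)>0$. By L\'evy's conditional Borel--Cantelli lemma, outside one null set, infinitely many visits to $I$ imply infinitely many visits to $J$, for all such pairs. Let $x\in\mathcal L$, let $y$ be in the support of $P_\mu(x,\cdot)$, and let $J$ be any such interval containing $y$. The function $P_\mu(\cdot,J)$ is lower semicontinuous and positive at $x$, so there is a suitable $I$ containing $x$. Hence $y\in\mathcal L$.

\emph{Step 3.} Fix a trajectory for which \eqref{bounded} holds and $\mathcal L$ is invariant with at least three points. Call a compact interval with rational end points \emph{recurrent} if it is visited infinitely often. For recurrent $I$ and large $n$, let $\pi_{I,n}$ be the empirical distribution of those of $X_0,\ldots,X_{n-1}$ that lie in $I$. Dividing $M_{k,n}(\mu)-M_{k,n}(\mu_n)$ by $N_{k,n}$ and using \eqref{bounded}, we get
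$$\int(P_{\mu_n}v-P_\mu v)\,d\pi_{I,n}\to0$$
for $v\in\mathcal V$, and hence for all $v\in C_0(\R)$.

From any subsequence extract a further one along which $\pi_{I,n}$ has a weak limit $\pi_I$ for every recurrent $I$. Along it, $\pi_{I,n}P_{\mu_n}$ converges vaguely to the probability measure $\pi_IP_\mu$. Therefore
\begin{equation}\label{weak}
\pi_{I,n}P_{\mu_n}\to\pi_IP_\mu\quad\mbox{weakly}.
\end{equation}
Take two disjoint recurrent intervals $I,I'$. Draw $x$, $x'$ and $(a,b)$ independently from $\pi_{I,n}$, $\pi_{I',n}$ and $\mu_n$. By \eqref{weak}, the laws of $ax+b$ and $ax'+b$ are tight. Since $x$ is bounded and $|x-x'|$ is bounded away from zero, so are the laws of $a$ and $b$. Passing to a further subsequence, $\mu_n$ converges weakly to a probability measure $\mu'$.

By \eqref{weak}, $\pi_IP_{\mu'}=\pi_IP_\mu$ for all recurrent $I$. Let $I$ shrink through neighborhoods of a point $x\in\mathcal L$. This gives $P_{\mu'}(x,\cdot)=P_\mu(x,\cdot)$ for all $x\in\mathcal L$, so $\mu'=\mu$ by Theorem \ref{main}. Since the first subsequence was arbitrary, $\mu_n\to\mu$.
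\end{proof}

\begin{corollary}\label{cor}
Suppose $\mu$ has no invariant set with one or two points. Then, almost surely on the event $\liminf_n|X_n|<\infty$, the characteristic function of $\mu_n$ converges to that of $(\rho_1,\epsilon_1)$, uniformly on compact sets. This event has probability 1 in each of the following cases:
\begin{enumerate}[(a)]
\item $-\infty\le\E\log|\rho_1|<0$ and $\E\log^+|\epsilon_1|<\infty$;
\item $\Pb(\rho_1=0)>0$;
\item $\rho_1>0$, $\Pb(\rho_1=1)<1$, $\E\log\rho_1=0$ and $\E(|\log\rho_1|+\log^+|\epsilon_1|)^{2+\delta}<\infty$ for some $\delta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
On the event in question $\mathcal L$ is nonempty. By Step 2 above it is almost surely invariant, so it has at least three points and Theorem \ref{estimate} applies. In cases (a) and (b), $X_n$ converges in distribution (see \cite{Br,ASS}), so $\Pb(|X_n|\to\infty)=0$. In case (c) there is no common fixed point by hypothesis, and Babillot, Bougerol and Elie \cite{BBE} proved that the sequence then returns infinitely often to a compact set with probability 1.
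\end{proof}

\noindent\textbf{Remark 3.} An invariant set with one point means that $\rho_1c+\epsilon_1=c$ almost surely for some $c$. One with two points forces $\rho_1\in\{-1,0,1\}$ and $\epsilon_1$ to take at most four values. Apart from these cases, Corollary \ref{cor} covers every stable sequence considered in \cite{ASS}. It does not require independence of $\rho_1$ and $\epsilon_1$, Harris recurrence, visits near the origin or a nonvanishing characteristic function, and it involves a single limit. We make no claim about rates of convergence.

\medskip
\noindent\textbf{Example 3:} No estimator has the property in Corollary \ref{cor} without the restriction to $\liminf_n|X_n|<\infty$. Let $X_0=10$, let $\rho_1$ be uniform on $[2,3]$, and let $\epsilon_1\equiv0$ or $\epsilon_1\equiv1$. At $x\ge10$ the two transition distributions are at total variation distance $1/x$, and $X_n\ge10\cdot2^n$ in both models. So the two sequences can be coupled to agree forever with probability at least $4/5$. Here $\mu$ is identified by the law of the sequence but cannot be recovered from one trajectory. For a related failure of quasi-likelihood estimation, see \cite{BHL}.

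\section{Appendix}
\begin{proof}[Proof of Lemma \ref{llt}]
Let $m=\E Y_1$, let $v$ be the variance of $Y_1$, and let $\chi$ be the characteristic function of $Y_1-m$. Since $\chi$ tends to zero, $v>0$ and $|\chi(\xi)|<1$ for $\xi\ne0$. Put $n=\lfloor u/m\rfloor$, $z=u-nm\in[0,m)$ and $\delta=e^{-cu}$. The density $f(y)=(1-|y|)^+$ has an integrable characteristic function $\gamma$. By Fourier inversion,
\begin{equation}\label{inversion}
\frac1\delta\,\E f\Big(\frac{u-Y_1-\cdots-Y_n}{\delta}\Big)=\frac1{2\pi}\int e^{-i\xi z}\chi(\xi)^n\gamma(\delta\xi)\,d\xi.
\end{equation}
Choose $T$ so that $|\chi(\xi)|\le e^{-2cm}$ for $|\xi|>T$. That range contributes $O(e^{-2cmn}/\delta)=O(e^{-cu})$ to the right side. On $[-T,T]$ we have $|\chi(\xi)|\le e^{-\beta\xi^2}$ for some $\beta>0$. Substituting $\xi=y/\sqrt n$ and using dominated convergence shows that this range contributes $(1+o(1))(2\pi vn)^{-1/2}$ as $u\to\infty$. So \eqref{inversion} is positive for all large $u$. Since $f$ vanishes outside $(-1,1)$, the lemma follows.
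\end{proof}

\begin{thebibliography}{99}
\bibitem{ASS} K. B. Athreya, K. Saha and R. Srivastava. AR(1) sequence with random coefficients: Regenerative properties and its application. arXiv:1709.03753, 2017.
\bibitem{BBE} M. Babillot, P. Bougerol and L. Elie. The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. \emph{Ann. Probab.}, 25:478--493, 1997.
\bibitem{BMR} C. B\'elisle, J.-C. Mass\'e and T. Ransford. When is a probability measure determined by infinitely many projections? \emph{Ann. Probab.}, 25:767--786, 1997.
\bibitem{BM} R. Beran and P. W. Millar. Minimum distance estimation in random coefficient regression models. \emph{Ann. Statist.}, 22:1976--1992, 1994.
\bibitem{BHL} I. Berkes, L. Horv\'ath and S. Ling. Estimation in nonstationary random coefficient autoregressive models. \emph{J. Time Ser. Anal.}, 30:395--416, 2009.
\bibitem{BL} J. Boman and F. Lindskog. Support theorems for the Radon transform and Cram\'er--Wold theorems. \emph{J. Theoret. Probab.}, 22:683--710, 2009.
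\bibitem{Br} A. Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Adv. in Appl. Probab.}, 18:211--220, 1986.
\bibitem{BDM} D. Buraczewski, E. Damek and T. Mikosch. \emph{Stochastic Models with Power-Law Tails: The Equation $X=AX+B$}. Springer, 2016.
\bibitem{Fa} K. J. Falconer. Hausdorff dimension and the exceptional set of projections. \emph{Mathematika}, 29:109--115, 1982.
\bibitem{GG} C. Gaillac and E. Gautier. Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720, 2021.
\bibitem{Ho} M. Hochman. Some problems on the boundary of fractal geometry and additive combinatorics. arXiv:1608.02711, 2016.
\bibitem{Ka} R. Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15:153--155, 1968.
\bibitem{Ma} M. A. Masten. Random coefficients on endogenous variables in simultaneous equations models. \emph{Rev. Econom. Stud.}, 85:1193--1250, 2018.
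\bibitem{Mat} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{RW} M. Roginskaya and M. Wojciechowski. Singularity of vector valued measures in terms of Fourier transform. \emph{J. Fourier Anal. Appl.}, 12:213--223, 2006.
\bibitem{Ru} W. Rudin. \emph{Functional Analysis}. Second edition, McGraw-Hill, 1991.
\bibitem{Sto} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 36:546--551, 1965.
\bibitem{Str} R. S. Strichartz. Radon inversion---variations on a theme. \emph{Amer. Math. Monthly}, 89:377--384, 420--423, 1982.
\end{thebibliography}

\end{document}
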